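# Optimal Likelihood Approximation by Representatives for Big Data Analysis and Model Selection under Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representative approaches fit a generalized linear model to a few pseudo-observations from each data block. Zheng, Li and Yang proved that their response-aided score-matching representatives (RASMR) approximate the maximum log-likelihood with error of order $\Delta^{1/2}$, where $\Delta$ measures the block size. We construct closed-form representatives, at most two per block, whose error after $T$ passes over the data is of order $\Delta^{4T-2}$. The full-data log-likelihood at the resulting estimate is within order $\Delta^{4T}$ of its maximum. Both exponents are optimal, in dimension at least $T+2$, among deterministic methods based on block sums. We also show that the exact worst-case order for RASMR is $\Delta$, however many iterations are run. With the new representatives, a fixed partition and $O(\log N)$ passes recover the AIC and BIC of $N$ observations to any fixed accuracy.

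**Keywords:** big data; generalized linear model; information criterion; lower bound; representative approach

## 1. Introduction

When a dataset is too large or too dispersed to be pooled, each block of observations can be replaced by a weighted pseudo-observation, called a representative. Li and Yang [1] developed this approach for generalized linear models (GLMs). They introduced the mean representative (MR) and the score-matching representative (SMR), which reproduces the score of its block at the current estimate. Zheng, Li and Yang [2] proposed RASMR, which splits the blocks with the help of the responses, and applied it to model selection.

Model selection requires the maximum of the log-likelihood. Let $l$ and $\tilde l$ be the log-likelihoods of the full data and of the representatives, with maximizers $\hat\beta$ and $\tilde\beta$. Theorems 1 and 2 of [2] state that
$$E_1=l(\hat\beta)-l(\tilde\beta)\qquad\text{and}\qquad E_2=|\tilde l(\tilde\beta)-l(\hat\beta)|$$
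are $O(\tilde\Delta^{1/2})$, where $\tilde\Delta$ is the largest distance from a predictor vector to its representative. The implied constant grows with the sample size $N$, whereas the AIC penalty does not. These bounds therefore do not justify model selection on a fixed partition.

In this paper, we propose the *likelihood-matching representative* (LMR) and prove that its rates are optimal. Table 1 summarizes the results. There $\Delta$ is the largest block diameter, and $\Delta\le2\tilde\Delta$ on a common partition.

**Table 1.** Orders of the errors after $T$ passes over the data.

| | $E_1/N$ | $E_2/N$ |
|---|---|---|
| RASMR, bounds of [2] | $\tilde\Delta^{1/2}$ | $\tilde\Delta^{1/2}$ |
| RASMR, exact worst case for $T\ge2$ (Theorem 2) | $\tilde\Delta^{2T}$ | $\tilde\Delta$ |
| LMR (Theorem 1) | $\Delta^{4T}$ | $\Delta^{4T-2}$ |
| Lower bound for block-sum methods (Theorem 3) | $\Delta^{4T}$ | $\Delta^{4T-2}$ |

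Several constructions have appeared since [2]. The anchored SMR of Li [3], as described in [5], fixes the intercept coordinate and matches the intercept component of the score. For quantile regression, Li and Wang [4] place a Gaussian cloud at the score-weighted mean of the predictors. They bound the new parameter error by a multiple of the previous one, with a coefficient that is of first order in the block radius. Casey, Wang and Li [5] treat support vector machines with class-wise clouds and obtain convergence up to an error floor. These results of [4,5] concern gradients and minimizers. Data squashing [6] and polynomial approximate sufficient statistics [7] reach high accuracy in a different way, by computing higher moments of the predictors.

We borrow several ideas. Splitting by the response comes from [2], and the score-weighted mean from [3,4]. The principle that a gradient-matching surrogate contracts at the rate of its curvature error appears in [4,8,9], and the penalized iteration in Theorem 1(iii) follows Mairal [10]. Our lower bound adapts the resisting-oracle method of Nemirovsky and Yudin [11]; see also [12]. The new ingredients are a fractional split of the responses and a choice of weights. Together they match the log-likelihood and the score exactly, and leave a curvature error of second order for both discrete and continuous responses.

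Section 2 constructs LMR. Section 3 gives its rates and their consequences for model selection. Section 4 contains the lower bounds, and Section 5 concludes. The proofs are collected in Section 6.

## 2. Likelihood-Matching Representative Approach

### 2.1. Generalized Linear Model and Data Blocks

The data are $(X_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,N$. With known dispersion, and up to a term free of $\beta$, the log-likelihood is
$$l(\beta)=\sum_{i=1}^N\ell(y_i,X_i^\top\beta),\qquad \ell(y,\eta)=\frac{y\theta(\eta)-b(\theta(\eta))}{a(\phi)}.$$
Let $G=b'\circ\theta$ be the inverse link and $\nu=\theta'/a(\phi)$. Then
$$r(y,\eta):=\partial_\eta\ell(y,\eta)=\nu(\eta)\{y-G(\eta)\}.$$
All maximizations are over a compact convex set $C$ of diameter $d_C$. Norms are Euclidean or operator norms. We use the following conditions.

- **(C1)** The $X_i$ lie in a compact convex set $\mathcal X$. A compact interval $J$ contains $x^\top\beta$ for all $x\in\mathcal X$ and $\beta\in C$. Near $J$, the functions $\nu$ and $G$ are three times continuously differentiable and $\nu\ne0$.
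- **(C2)** Either $\nu$ is constant (a canonical link), or the responses lie in a fixed bounded interval.
- **(C3)** For some $\lambda>0$, $\;l(\hat\beta)-l(\beta)\ge\frac12N\lambda\|\beta-\hat\beta\|^2$ on $C$.

The smoothness requirement and (C2) hold for all the models treated in [2]. These are the Bernoulli model with its five links, and the normal, Poisson, gamma and inverse Gaussian models with canonical links. Condition (C3) holds whenever $l$ is strictly concave with a nonsingular Hessian at an interior maximum, but it does not require concavity.

Put $H(\eta)=-\ell(G(\eta),\eta)$. For Bernoulli models, $H$ is the entropy and is positive. For other models, we add a constant to $b$ so that $H>0$ on $J$. This only changes the omitted term that is free of $\beta$.

Let $I_1,\dots,I_K$ be the blocks, with sizes $n_k$ and predictor means $\bar X_k$. Our bounds use the $K$-means objective
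$$V=\frac1N\sum_{k=1}^K\sum_{i\in I_k}\|X_i-\bar X_k\|^2 .$$
Since the mean minimizes the sum of squares, $V\le\Delta^2$, and $V\le\tilde\Delta^2$ for any choice of one representative per block.

### 2.2. The Fractional Response Split

Fix numbers $y^-<\min_JG$ and $y^+>\max_JG$. For Bernoulli models, take $0$ and $1$. For $i\in I_k$, define
$$y_k^-=\min\Big\{y^-,\min_{j\in I_k}y_j\Big\},\qquad y_k^+=\max\Big\{y^+,\max_{j\in I_k}y_j\Big\},$$
$$\pi_i^+=\frac{y_i-y_k^-}{y_k^+-y_k^-},\qquad \pi_i^-=1-\pi_i^+ .$$
Because $\ell$ is affine in $y$,
$$\ell(y_i,\eta)=\pi_i^-\ell(y_k^-,\eta)+\pi_i^+\ell(y_k^+,\eta).\tag{1}$$
Each block thus becomes two weighted *half-blocks*, with no change in $l$. Within a half-block, the response is constant and the residual is bounded away from zero. Half-blocks of total weight zero are discarded. For binary data, this is the ordinary split by response.

### 2.3. Matching the Likelihood and the Score

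Consider a half-block with response $y^*$, weights $\pi_i$ and log-likelihood $l_*(\beta)=\sum_i\pi_i\ell(y^*,X_i^\top\beta)$. Given an *anchor* $\alpha\in C$, put $\eta_i=X_i^\top\alpha$ and $r_i=r(y^*,\eta_i)$. Define
$$\tilde X=\frac{\sum_i\pi_ir_iX_i}{\sum_i\pi_ir_i},\qquad \tilde\eta=\tilde X^\top\alpha,\qquad w=\frac{\sum_i\pi_ir_i}{r(y^*,\tilde\eta)},\qquad \omega=\frac{w\,\ell(y^*,\tilde\eta)-l_*(\alpha)}{H(\tilde\eta)}.\tag{2}$$
The function $r(y^*,\cdot)$ has constant sign on $J$. Hence $\tilde X$ lies in the convex hull of the block and $w>0$. We replace $l_*$ by
$$\tilde l_*(\beta)=w\,\ell(y^*,\tilde X^\top\beta)+\omega\,\ell(G(\tilde\eta),\tilde X^\top\beta).\tag{3}$$
The second term has zero residual at the anchor, so it corrects the value without disturbing the score. Expression (3) is the log-likelihood of the single weighted observation $(\tilde w,\tilde X,\tilde y)$, where
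$$\tilde w=w+\omega,\qquad \tilde y=\frac{wy^*+\omega G(\tilde\eta)}{w+\omega}.$$
If $w+\omega=0$, the two terms of (3) are kept separately. Let $\tilde l_\alpha$ denote the sum of (3) over all half-blocks.

**Algorithm 1 (LMR).** Choose any $\tilde\beta^{(0)}\in C$. For $t=1,\dots,T$:

1. Compute (2) for every half-block with the anchor $\alpha=\tilde\beta^{(t-1)}$.
2. Let $\tilde\beta^{(t)}$ be a maximizer of $\tilde l^{(t)}=\tilde l_\alpha$.

Return $\tilde\beta^{(T)}$ and $\tilde l^{(T)}(\tilde\beta^{(T)})$.

Each iteration consists of one $O(Np)$ pass over the data and one fit to at most $2K$ points. Each block is processed on its own, and no nonlinear equation is solved in Step 1.

**Proposition 1.** *Assume (C1) and (C2). There is a constant $\kappa$ such that, for every partition and all $\alpha,\beta\in C$,*
$$\tilde l_\alpha(\alpha)=l(\alpha),\qquad\nabla\tilde l_\alpha(\alpha)=\nabla l(\alpha),\qquad\|\nabla^2\tilde l_\alpha(\beta)-\nabla^2l(\beta)\|\le N\kappa V.\tag{4}$$
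*It depends only on the model, $J$, $y^\pm$, bounds on the norms of points of $\mathcal X$ and $C$, and, for noncanonical links, the response bound. For canonical links, $\tilde w>0$. For logistic regression, moreover, $\tilde y\in[0,1]$.*

In other cases, $\tilde y$ may leave the natural range of the response, and for noncanonical links $\tilde w$ is not guaranteed to be positive. Our results do not need these properties. If software requires them, one may replace the second term of (3) by the constant $-\omega H(\tilde\eta)$ and fit the points $(w,\tilde X,y^*)$. Relation (4) and all its consequences hold for this version too.

## 3. Likelihood Approximation and Model Selection Using LMR

### 3.1. Convergence of the Maximum Log-Likelihood

For any of the iterative methods considered, we write $E_1^{(T)}$ and $E_2^{(T)}$ for the two errors after $T$ passes. The following is our main result.

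**Theorem 1.** *Assume (C1) and (C2), and run Algorithm 1 for $T\ge1$ passes.*

*(i) Without any concavity assumption, $E_1^{(T)}\le N\kappa d_C^2V$ and $E_2^{(T)}\le\frac12N\kappa d_C^2V$.*

*(ii) If (C3) holds and $\rho=4\kappa V/\lambda\le1$, then $\|\tilde\beta^{(T)}-\hat\beta\|\le d_C\rho^T$ and*
$$E_1^{(T)}\le\tfrac12N\lambda d_C^2\,\rho^{2T},\qquad E_2^{(T)}\le\tfrac14N\lambda d_C^2\,\rho^{2T-1}.$$
*In particular, for fixed $T$,*
$$E_1^{(T)}=O(N\Delta^{4T}),\qquad E_2^{(T)}=O(N\Delta^{4T-2}).$$

*(iii) Let the partition be arbitrary, and suppose that $l$ is concave and satisfies (C3). Fix $\tau\ge\kappa V$. In Step 2, maximize $\tilde l_\alpha(\beta)-\frac12N\tau\|\beta-\alpha\|^2$ instead, and call its maximum $M_t$. Then*
$$0\le E_1^{(T)}\le l(\hat\beta)-M_T\le\Big(1-\frac{\lambda}{2\lambda+8\tau}\Big)^T\{l(\hat\beta)-l(\tilde\beta^{(0)})\}.$$

The partition may change between passes, provided that $V$ bounds the objective of every partition used. The theorem therefore also applies on the refined blocks of RASMR, with $\tilde\Delta$ in place of $\Delta$.

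### 3.2. Link Function Selection and Variable Selection

Define $\widetilde{AIC}$ and $\widetilde{BIC}$ by substituting $\tilde l^{(T)}(\tilde\beta^{(T)})$ for $l(\hat\beta)$ in the usual criteria.

**Corollary 1.** *Suppose that all candidate models satisfy (C1)–(C3) with common bounds $\kappa,\lambda,d_C,V$, and that $\rho<1$. If $N\lambda d_C^2\rho^{2T-1}\le2\epsilon$, then every candidate satisfies*
$$|\widetilde{AIC}-AIC|=|\widetilde{BIC}-BIC|\le\epsilon .$$
*The full-data criterion of the selected model is within $2\epsilon$ of the minimum.*

Thus $T=O(\log(N/\epsilon))$ passes suffice on a fixed partition. For concave log-likelihoods, Theorem 1(iii) gives the same order of passes without the restriction $\rho<1$.

One can also fix $T$ and refine the partition. If the predictors lie in a $d$-dimensional affine subspace, a grid with $K$ cells has $V=O(K^{-2/d})$. The criteria are then accurate to $o(1)$ once $K/N^{d/(4T-2)}\to\infty$. For seven covariates and four passes, this requires $K/\sqrt N\to\infty$.

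## 4. More on the Convergence Rates

In this section, we show that RASMR cannot attain the rates of Theorem 1, and that no method of the same general kind can improve their exponents.

### 4.1. Exact Rates for RASMR

We recall RASMR [2] for logistic regression, with learning rate one. The first pass fits the mean representatives. Each later pass uses the current estimate as its anchor $\alpha$. It splits the blocks by the response, by the sign of $\eta_i=X_i^\top\alpha$, and at the turning point of $S_y(\eta)=\eta\,r(y,\eta)$. A resulting block with response $y$ receives the representative $(n_k,\tilde X_k,y)$ given by
$$n_kS_y(\tilde\eta_k)=\sum_{i\in I_k}S_y(\eta_i),\qquad \tilde X_k=\frac{\sum_{i\in I_k}r(y,\eta_i)X_i}{n_k\,r(y,\tilde\eta_k)},\tag{5}$$
where $\tilde\eta_k$ lies between the smallest and the largest $\eta_i$ of the block.

**Theorem 2.** *(i) Assume (C1) and (C3). Suppose that in every pass each representative has weight $n_k$, has the mean response of its block, and lies in $\mathcal X$ within $\tilde\Delta$ of every point of its block. Suppose that, from the second pass on, the score is matched at the previous estimate. Put*
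$$\delta=\kappa_1\tilde\Delta\,N^{-1}\sum_i(1+|y_i|),$$
*where $\kappa_1$ is a suitable constant depending only on the model, $\mathcal X$ and $C$. Then $E_2^{(T)}\le N\delta$. If $4\delta\le\lambda$, then also $E_1^{(T)}\le\frac18N\lambda(4\delta/\lambda)^{2T}$.*

*(ii) For every $A\ge1$, there is $c>0$ with the following property. For all sufficiently small $h>0$ and all $N$ divisible by $5$, there is a partitioned logistic dataset with $p=1$ on which RASMR has $h\le\tilde\Delta\le2h$ and*
$$E_1^{(T)}\ge N(ch)^{2T},\qquad E_2^{(T)}\ge cNh\qquad\text{for every }T\ge2 .$$
*The assumptions of (i) hold with constants independent of $h$ and $N$. The distance from each representative to its block mean is at most $1/A$ times the block radius.*

The assumption on the mean response in (i) is the one used in the proof of Theorem 2 of [2], and RASMR satisfies it for all Bernoulli models. The bound on $E_2$ in (i) also follows from inequality (S6.1) of that paper. The substance of Theorem 2 is part (ii). Its last sentence shows that the error persists even when the representatives stay well inside their blocks, which is what the delta ratio split of [2] enforces.

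### 4.2. A Lower Bound for Block-Sum Methods

A *block-sum pass* at $\alpha\in\mathbb R^p$ reports, for each block, the distinct values of $(y_i,X_i^\top\alpha)$. With each value, it reports the multiplicity and the sum of the corresponding $X_i$. It therefore determines
$$\sum_{i\in I_k}F(y_i,X_i^\top\alpha)\qquad\text{and}\qquad\sum_{i\in I_k}F(y_i,X_i^\top\alpha)X_i$$
for every function $F$.

A *$T$-pass block-sum method* chooses $T$ anchors deterministically, each as a function of the earlier reports. It then outputs $\check\beta\in C$ and an estimate $\check M$ of $l(\hat\beta)$. Its computing power is unrestricted. This class contains MR, SMR, LMR, and RASMR without the optional delta ratio split. It also allows learning rates, momentum, quasi-Newton updates, and any further splitting based on the responses and the current linear predictors.

**Theorem 3.** *Let $T\ge1$ and $p\ge T+2$. Consider logistic regression, with $\mathcal X$ and $C$ the centered balls of radii $1$ and $2$. There are $c,\lambda,\Delta_0>0$, depending only on $p$ and $T$, with the following property. Take any $T$-pass block-sum method, any $0<\Delta\le\Delta_0$, and any $N$ divisible by $2p+2T+1$. Then each of the inequalities*
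$$l(\hat\beta)-l(\check\beta)\ge cN\Delta^{4T},\qquad|\check M-l(\hat\beta)|\ge cN\Delta^{4T-2}$$
*holds on some dataset of size $N$ that satisfies (C1)–(C3) and has largest block diameter $\Delta$.*

## 5. Conclusions

LMR raises the exponent $1/2$ in the two theorems of [2] to $4T$ and $4T-2$, at the same order of cost per pass. Its bounds depend on the average spread of the blocks, and its likelihood error tends to zero on a fixed partition.

The optimality statement concerns exponents, for deterministic block-sum methods with $p\ge T+2$. It does not cover randomized methods, methods that compute full second moments of the predictors, or runs with more than $p-2$ passes. The constant $\kappa$ may be large when the linear predictor has a wide range, and we have not studied numerical performance.

## 6. Proofs and Relevant Lemmas

For $f$ twice continuously differentiable near $\mathcal X$, write $\|f\|_{C^2}=\sup_{\mathcal X}(|f|+\|\nabla f\|+\|\nabla^2f\|)$. In Lemma 1 and the proof of Proposition 1, all bounds depend only on the quantities listed in that proposition.

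**Lemma 1.** *For a half-block of $I_k$, let $\mathcal E(f)=\sum_i\pi_if(X_i)-wf(\tilde X)$ and $W=\sum_i\pi_i\|X_i-\bar X_k\|^2$. There is a constant $\kappa_0$ such that*
$$|\mathcal E(f)|\le\kappa_0\|f\|_{C^2}W .$$
*Moreover, $\mathcal E(f)=0$ if $f(x)$ is $r(y^*,x^\top\alpha)$ times an affine function of $x$.*

**Proof of Lemma 1:** For $\eta,\eta'\in J$,
$$\frac{r(y^*,\eta)}{r(y^*,\eta')}=\frac{\nu(\eta)}{\nu(\eta')}\Big\{1+\frac{G(\eta')-G(\eta)}{y^*-G(\eta')}\Big\}.$$
Since $y^*\notin(y^-,y^+)$, the last denominator is bounded away from zero. The ratio is thus positive and bounded, and its first two derivatives in $\eta$ are bounded, uniformly in $y^*$. Exchanging $\eta$ and $\eta'$ shows that it is also bounded away from zero. Hence $q(x)=r(y^*,x^\top\alpha)/r(y^*,\tilde\eta)$ and $1/q$ have bounded $C^2$ norms.

By (2),
$$q(\tilde X)=1,\qquad w=\sum_i\pi_iq(X_i),\qquad\sum_i\pi_iq(X_i)(X_i-\tilde X)=0 .$$
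With $F=f/q$, it follows that
$$\mathcal E(f)=\sum_i\pi_iq(X_i)\big\{F(X_i)-F(\tilde X)-\nabla F(\tilde X)^\top(X_i-\tilde X)\big\}.$$
This vanishes when $F$ is affine. In general, Taylor's theorem gives
$$|\mathcal E(f)|\le\tfrac12\|F\|_{C^2}\sum_i\pi_iq(X_i)\|X_i-\tilde X\|^2\le\tfrac12\|F\|_{C^2}\sum_i\pi_iq(X_i)\|X_i-\bar X_k\|^2,$$
because $\tilde X$ is the mean under the weights $\pi_iq(X_i)$. The bounds on $q$ and $1/q$ complete the proof. $\square$

**Proof of Proposition 1:** By (2) and (3),
$$\tilde l_*(\alpha)=w\ell(y^*,\tilde\eta)-\omega H(\tilde\eta)=l_*(\alpha),\qquad\nabla\tilde l_*(\alpha)=w\,r(y^*,\tilde\eta)\tilde X=\nabla l_*(\alpha).$$
Summing and using (1) gives the two identities in (4).

We next bound $\omega$. We have $\omega H(\tilde\eta)=-\mathcal E(f_0)$ with $f_0(x)=\ell(y^*,x^\top\alpha)$. If the responses are bounded, so is $\|f_0\|_{C^2}$, and Lemma 1 gives $|\omega|=O(W)$. If $\nu$ is constant, we use the identity
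$$\ell(y,\eta)=r(y,\eta)\,\theta(\eta)/\theta'(\eta)-H(\eta).$$
Here $\theta/\theta'$ is affine, so $\mathcal E$ annihilates the first term. Therefore
$$\omega H(\tilde\eta)=\sum_i\pi_iH(\eta_i)-wH(\tilde\eta).\tag{6}$$
Lemma 1, applied to $H(x^\top\alpha)$, again gives $|\omega|=O(W)$, now with no bound on the responses.

Write $r'(y,\eta)=y\nu'(\eta)-(\nu G)'(\eta)$. For a unit vector $v$, let $f_1(x)=(v^\top x)^2r'(y^*,x^\top\beta)$. Under either alternative of (C2), $\|f_1\|_{C^2}$ is bounded. Thus
$$v^\top\nabla^2(\tilde l_*-l_*)(\beta)\,v=-\mathcal E(f_1)+\omega\,(v^\top\tilde X)^2\,r'(G(\tilde\eta),\tilde X^\top\beta)=O(W).$$
In the version with an additive constant, the term containing $\omega$ is absent. Since $\pi_i^++\pi_i^-=1$, the values of $W$ sum to $NV$. This proves (4).

For canonical links, (6) gives $\tilde w=\sum_i\pi_iH(\eta_i)/H(\tilde\eta)>0$. For logistic regression, let $\sigma(\eta)=1/(1+e^{-\eta})$ and first take $y^*=0$. Then
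$$\omega H(\tilde\eta)=\sum_i\pi_i\sigma(\eta_i)\{\varphi(\eta_i)-\varphi(\tilde\eta)\},\qquad\varphi(\eta)=\frac{\log(1+e^\eta)}{\sigma(\eta)} .$$
The derivative $\varphi'(\eta)=1-e^{-\eta}\log(1+e^\eta)$ is increasing, because $\log(1+s)/s$ decreases for $s>0$. Jensen's inequality gives $\omega\ge0$. The case $y^*=1$ follows by replacing $\eta$ with $-\eta$. Hence $\tilde y$ is a convex combination of $y^*$ and $\sigma(\tilde\eta)$. $\square$

The next lemma is a version of the surrogate argument in [4,8,9] that also tracks the optimal value.

**Lemma 2.** *Assume (C3). Let $D$ be twice continuously differentiable, with $\nabla D(\alpha)=0$ for some $\alpha\in C$ and $\|\nabla^2D\|\le N\delta$ on $C$. Suppose that $\rho=4\delta/\lambda\le1$. Let $\beta^+$ maximize $l+D$, and put $\varepsilon=\|\alpha-\hat\beta\|$. Then*
$$\|\beta^+-\hat\beta\|\le\rho\varepsilon,\qquad l(\hat\beta)-l(\beta^+)\le\tfrac12N\lambda\rho^2\varepsilon^2 .$$
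*If also $D(\alpha)=0$, then $|(l+D)(\beta^+)-l(\hat\beta)|\le\frac14N\lambda\rho\,\varepsilon^2$.*

**Proof of Lemma 2:** Put $\varepsilon_+=\|\beta^+-\hat\beta\|$ and $g=l(\hat\beta)-l(\beta^+)$, so that $g\ge\frac12N\lambda\varepsilon_+^2$. We have $\|\nabla D(\beta)\|\le N\delta\|\beta-\alpha\|$ on $C$. The optimality of $\beta^+$ and integration from $\hat\beta$ to $\beta^+$ give
$$g\le D(\beta^+)-D(\hat\beta)\le N\delta\big(\varepsilon\varepsilon_++\tfrac12\varepsilon_+^2\big)\le N\delta\varepsilon\varepsilon_++\tfrac12g .\tag{7}$$
Hence $\frac12N\lambda\varepsilon_+^2\le g\le2N\delta\varepsilon\varepsilon_+$, which yields the first two claims. By (7) again,
$$0\le(l+D)(\beta^+)-l(\hat\beta)-D(\hat\beta)\le N\delta\varepsilon\varepsilon_+-\tfrac14N\lambda\varepsilon_+^2\le\frac{N\delta^2\varepsilon^2}{\lambda}\le\tfrac12N\delta\varepsilon^2 .$$
If $D(\alpha)=0$, then $|D(\hat\beta)|\le\frac12N\delta\varepsilon^2$. The total error is at most $N\delta\varepsilon^2$, as claimed. $\square$

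**Proof of Theorem 1:** Let $D=\tilde l_\alpha-l$. By (4),
$$|D(\beta)|\le\tfrac12N\kappa V\|\beta-\alpha\|^2 .\tag{8}$$
Part (i) follows from $E_2\le\sup_C|D|$ and $E_1\le2\sup_C|D|$.

For (ii), apply Lemma 2 with $\delta=\kappa V$. Induction gives $\|\tilde\beta^{(t)}-\hat\beta\|\le d_C\rho^t$. In the last pass, $\varepsilon\le d_C\rho^{T-1}$, and the other two bounds of Lemma 2 give the result.

For (iii), let $m$ be the penalized objective. By (8),
$$l(\beta)-N\tau\|\beta-\alpha\|^2\le m(\beta)\le l(\beta).$$
In particular, $M_t\le l(\tilde\beta^{(t)})$. Put $g=l(\hat\beta)-l(\alpha)$ and $s=\lambda/(\lambda+4\tau)$, and evaluate $m$ at $\alpha+s(\hat\beta-\alpha)$. Concavity and (C3) give
$$l(\hat\beta)-M_t\le(1-s)g+N\tau s^2\|\hat\beta-\alpha\|^2\le\Big(1-s+\frac{2\tau s^2}{\lambda}\Big)g\le\Big(1-\frac s2\Big)g .$$
Induction on $t$ completes the proof. $\square$

**Proof of Corollary 1:** The error of either criterion equals $2E_2^{(T)}$, which is at most $\epsilon$ by Theorem 1(ii). Applying this bound to the selected model and to a full-data optimal model gives the last claim. $\square$

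**Proof of Theorem 2:** (i) Since $\ell$ is affine in $y$,
$$D(\beta):=\tilde l(\beta)-l(\beta)=\sum_k\sum_{i\in I_k}\big\{\ell(y_i,\tilde X_k^\top\beta)-\ell(y_i,X_i^\top\beta)\big\}.$$
By (C1), the function $\ell(y,x^\top\beta)$ and its first two derivatives in $\beta$ are Lipschitz in $x$, with constant $\kappa_1(1+|y|)$. Hence $|D|$, $\|\nabla D\|$ and $\|\nabla^2D\|$ are at most $N\delta$ on $C$. This gives $E_2^{(T)}\le N\delta$.

In the first pass, with $\varepsilon_1=\|\tilde\beta^{(1)}-\hat\beta\|$,
$$\tfrac12N\lambda\varepsilon_1^2\le E_1^{(1)}\le D(\tilde\beta^{(1)})-D(\hat\beta)\le N\delta\varepsilon_1 .$$
Thus $\varepsilon_1\le2\delta/\lambda$ and $E_1^{(1)}\le2N\delta^2/\lambda$. The first two bounds of Lemma 2 apply to every later pass and give the claim.

(ii) It suffices to treat $N=5$, since replicating each observation within its block multiplies all log-likelihoods by $N/5$. Constants below may depend on $A$, but not on $h$ or on the pass. We write $f\asymp g$ when $f/g$ lies between two positive constants.

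*The data.* Let $S(\eta)=S_1(\eta)=\eta/(1+e^\eta)$. Its derivative is $(1+e^\eta-\eta e^\eta)/(1+e^\eta)^2$. Its turning point $\eta_r\approx1.278$ therefore satisfies $S'(\eta_r)=0$, $S''(\eta_r)<0$ and $S(\eta_r)=\eta_r-1$. Take $C=[1/2,3/2]$ and $\mathcal X=[-2,2]$. Put $x_1=\eta_r+Ah$, $x_2=x_1+2h$ and $\bar x=x_1+h$. The three blocks of pairs $(X,y)$ are
$$\{(x_1,1),(x_2,1)\},\qquad\{(-h,1),(h,0)\},\qquad\{(x_3,0)\},$$
where $x_3>0$ solves
$$x_3\sigma(x_3)=S(x_1)+S(x_2)-2h\sigma(h).\tag{9}$$
As $h\to0$, the right side tends to $2(\eta_r-1)\in(0,\sigma(1))$, so $x_3$ tends to a point of $(0,1)$. Equation (9) says that $l'(1)=0$, and hence $\hat\beta=1$.

Every log-likelihood in this proof is a sum of concave terms and contains the term of the third block. Its negative second derivative is thus $\asymp1$ on $C$. This gives (C3). It also shows that $\tilde\beta-1\asymp\tilde l'(1)$ whenever $\tilde l'(1)$ is positive and small.

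*The first pass.* The mean representatives give
$$\tilde l'(1)=2S(\bar x)-x_3\sigma(x_3)=h+O(h^2).$$
Hence $c_1h\le\tilde\beta^{(1)}-1\le c_2h$ for some constants $c_1,c_2>0$.

*Later passes.* Suppose that $1<\alpha\le1+c_2h$. The second block splits into singletons, and all singletons represent themselves. The first block is not split, because both responses equal $1$ and both linear predictors exceed $\eta_r$. By (5), its representative satisfies $\tilde X=\tilde\eta/\alpha$ and $2S(\tilde\eta)=S(\alpha x_1)+S(\alpha x_2)$.

Put $s_j=\alpha x_j-\eta_r$, $\bar s=(s_1+s_2)/2$ and $\tilde s=\tilde\eta-\eta_r$. These numbers are at least $Ah$ and are $O(h)$. Expanding $S$ at $\eta_r$ gives
$$\tilde s^2=\tfrac12(s_1^2+s_2^2)+O(h^3)=\bar s^2+\alpha^2h^2+O(h^3).$$
Consequently, for small $h$,
$$\tilde X-\bar x=\frac{\alpha h^2+O(h^3)}{\tilde s+\bar s}\asymp h,\qquad \tilde X-\bar x\le h/A .\tag{10}$$
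This proves the claims about $\tilde\Delta$ and the positions of the representatives.

Let $D=\tilde l-l$, to which only the first block contributes. For smooth $F$,
$$2F(\tilde X)-F(x_1)-F(x_2)=2F'(\eta_r)(\tilde X-\bar x)+O(h^2).$$
Taking $F(x)=\log\sigma(x)$ and using (10), we obtain $D(1)\asymp h$. Therefore
$$\tilde l(\tilde\beta)-l(\hat\beta)\ge\tilde l(1)-l(1)\asymp h .\tag{11}$$
Next take $F(x)=-x^2\sigma'(\beta x)$ with $\beta\in[1,\alpha]$. Here
$$F'(\eta_r)=-\eta_r\sigma'(\eta_r)\{2-\eta_r\tanh(\eta_r/2)\}+O(h),$$
which is negative and bounded away from zero, since $\eta_r<2$. Thus $-D''\asymp h$ on $[1,\alpha]$. Score matching gives $D'(\alpha)=0$, so
$$\tilde l'(1)=D'(1)=-\int_1^\alpha D''(\beta)\,d\beta\asymp h(\alpha-1).$$
The next estimate therefore satisfies $\tilde\beta-1\asymp h(\alpha-1)$. For small $h$, it lies again in $(1,1+c_2h]$.

By induction, (11) holds in every pass after the first, and $\tilde\beta^{(T)}-1\ge(c_3h)^T$ for a constant $c_3>0$. Condition (C3) now gives the bound on $E_1^{(T)}$. $\square$

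**Proof of Theorem 3:** By replication, it suffices to treat $N=2p+2T+1$. Constants may depend on $p$ and $T$ only. Put $h=\Delta/(2\sqrt2)$, and let $e_1,\dots,e_p$ be the standard basis.

*The data.* The singleton blocks are $(e_j,0)$ and $(e_j,1)$ for $j=1,\dots,p$, together with one further observation $(e_{j_0},1)$. The last block consists of the $T$ pairs $(\pm hz_t,1)$, where $\|z_t\|=\sqrt2$. Its diameter is $\Delta$. We choose $j_0$ and $z_1,\dots,z_T$ in response to the method.

Let $\psi(s)=2\log\cosh(s/2)$, so that $\psi'(s)=\tanh(s/2)$. The $t$th pair contributes $-\log4-\psi(hz_t^\top\beta)$ to the log-likelihood. Let $f_1$ be the log-likelihood of the singletons minus $T\log4$, and define
$$f_{t+1}(\beta)=f_t(\beta)-\psi(hz_t^\top\beta).$$
Then $l=f_{T+1}$. For $h\le1$, the eigenvalues of $-\nabla^2f_t$ on $C$ lie between two positive constants, and the third derivatives are bounded. The maximizer of $f_1$ is $\beta_1=(\log2)e_{j_0}$. Since $\nabla f_t(\beta_1)=O(h^2)$, the maximizer $\beta_t$ of $f_t$ is within $O(h^2)$ of $\beta_1$, and so is interior for small $h$. In particular, (C1)–(C3) hold uniformly over all choices.

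*Consistency of the reports.* Let $\alpha_1,\dots,\alpha_T$ be the anchors. Put $A_t=\operatorname{span}(\alpha_1,\dots,\alpha_t)$ and $A_{T+1}=A_T$. We shall ensure that
$$z_t\perp A_t\qquad(t=1,\dots,T).\tag{12}$$
In pass $t$, every pair with index at least $t$ then has responses $1$, linear predictors $0$ and predictor sum $0$. The report of pass $t$ thus depends only on $j_0$ and $z_1,\dots,z_{t-1}$. As the method is deterministic, $A_{t+1}$ is known before $z_t$ has to be chosen.

Let $d_t=\operatorname{dist}(\beta_t,A_t)$. The first anchor does not depend on the data, and $\dim A_1\le1$. We can therefore choose $j_0\in\{1,2\}$ with $d_1\ge(\log2)/\sqrt2$.

*The inductive step.* Suppose that $d_t>0$. Let $u$ be the unit vector along the projection of $\beta_t$ on $A_t^\perp$. Since $p\ge T+2$, there is a unit vector $v$ orthogonal to $A_{t+1}$ and $\beta_t$, and hence to $u$. Both candidates $z_t=u\pm v$ have norm $\sqrt2$, satisfy (12), and have $z_t^\top\beta_t=d_t$.

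Let $\beta_\pm$ be the corresponding maximizers of $f_{t+1}$. Put $Q=-\nabla^2f_t(\beta_t)$ and $\gamma=h\tanh(hd_t/2)\asymp h^2d_t$. Since $\nabla f_{t+1}(\beta_t)=-\gamma(u\pm v)$, strong concavity gives $\|\beta_\pm-\beta_t\|=O(\gamma)$. On the segment from $\beta_t$ to $\beta_\pm$, we thus have $-\nabla^2f_{t+1}=Q+O(h^2)$. The equation $\nabla f_{t+1}(\beta_\pm)=0$ now yields
$$\beta_\pm-\beta_t=-\gamma Q^{-1}(u\pm v)+O(h^2\gamma).$$
For small $h$, it follows that
$$v^\top(\beta_--\beta_+)=2\gamma\,v^\top Q^{-1}v+O(h^2\gamma)\ge2c_0h^2d_t\tag{13}$$
for a constant $c_0>0$. For $t<T$, choose a sign for which $|v^\top\beta_\pm|\ge c_0h^2d_t$. As $v\perp A_{t+1}$, this gives $d_{t+1}\ge c_0h^2d_t$. Hence
$$d_T\ge(c_0h^2)^{T-1}d_1 .\tag{14}$$

*The last pair.* For $t=T$, consider the three choices $z_T=u+v$, $u-v$ and $\sqrt2\,v$. All satisfy (12). They produce identical reports, and therefore the same output $(\check\beta,\check M)$.

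By (13) and (14), the maximizers for the first two choices are at least a constant times $h^{2T}$ apart. The point $\check\beta$ is at least half that distance from one of them. For that dataset, (C3) gives $l(\hat\beta)-l(\check\beta)\ge c'h^{4T}$.

For the third choice, $v\perp\beta_T$ and $\psi\ge0$ imply $\max l=f_T(\beta_T)$. For the first choice, $z_T^\top\beta_+=d_T+O(h^2d_T)\ge d_T/2$. By (14),
$$\max l=f_T(\beta_+)-\psi(hz_T^\top\beta_+)\le f_T(\beta_T)-\psi(hd_T/2)\le f_T(\beta_T)-c''h^{4T-2}.$$
Thus $\check M$ misses one of these two maxima by at least $\frac12c''h^{4T-2}$. $\square$
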